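\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\KL}{KL}

\title{Neural Collapse and Conditioning under Label Smoothing:\\ A Proof by Two Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label smoothing changes both the minimizers of a classification loss and the curvature around them. In the unconstrained feature model with $K$ balanced classes, Guo et al.\ found all global minimizers in closed form. They then showed that the classifier and feature Hessians both have condition number $Kp_t$, where $p_t$ is the probability assigned to the correct class. We give short, self-contained proofs of both results. We first write the objective as a constant plus four nonnegative terms, and read off the minimizers by setting these terms to zero. We then obtain both condition numbers from one variance formula and the Cauchy--Schwarz inequality. The argument needs no convex relaxation, no optimality conditions, no earlier neural collapse theorem and no diagonalization. It also shows that the formula $Kp_t$ requires $K\ge3$: for two classes, both condition numbers equal $1$.
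\end{abstract}

\section{Introduction}

Classifiers are often trained on targets that mix the one-hot label with the uniform distribution, a practice known as label smoothing \citep{szegedy}. \citet{guo} observed that it speeds up training, and supported the observation with two theorems. Their Theorem 4.1 identifies the global minimizers of a simplified training problem. Their main result, Theorem 4.2, builds on it to show that smoothing improves the conditioning of the loss at those minimizers.

This paper gives a simpler proof of that main result, including the description of the minimizers on which it rests.

\medskip\noindent
{\bf Background and Related Work}

Neural collapse \citep{papyan} is the name for three regularities that appear in the last layer late in training:
\begin{itemize}
\item NC1: Samples with a common label acquire a common feature vector.
\item NC2: After centering, these vectors form a regular simplex, also called a simplex equiangular tight frame (ETF).
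\item NC3: The classifier vectors form the same simplex, up to scale.
\end{itemize}
The usual setting for proving them is the unconstrained feature model (UFM), in which the features are optimized directly \citep{mixon,fang}.

Existing proofs for cross-entropy losses mostly follow one of two routes. The first bounds the objective from below by a chain of inequalities and then works through the equality cases \citep{lu,fang,zhu}. \citet{zhou} carried this out for a family of losses that includes label smoothing, obtaining the simplex without an explicit scale. The second route passes to a convex problem with a nuclear norm penalty. \citet{hong} used it for imbalanced data, and obtained the closed form for balanced one-hot labels as a special case. \citet{guo} combine the two: they import the shape of the optimal logits from \citet{zhou}, find the scale from the subdifferential of the nuclear norm, and factor the result.

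For the condition numbers, \citet{guo} diagonalize the Hessian in the logits, which handles the features. To handle the classifier, they build a $K^2\times K^2$ block matrix and determine its four eigenspaces. \citet{garrod} compute a related spectrum for the layers of a deep linear UFM with one-hot labels. We know of no other proof of the result for label smoothing.

\medskip\noindent
{\bf Our Contributions}

The theorems are due to \citet{guo}. We contribute the proofs and one correction.
\begin{enumerate}
\item We compare the predictions with labels that are smoothed by an additional amount, chosen so that the weight decay completes a square. The resulting identity (\ref{eq:identity}) gives existence of minimizers, NC1--NC3, the zero bias and the exact scale together.
\item We show that both Hessians are rescaled restrictions of a single quadratic form, given by (\ref{eq:variance}). The same two matrices attain its extremes in both cases, so no eigenspace has to be determined.
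\item We settle the case $K=2$, where the published formula does not hold.
\end{enumerate}

Several ingredients are borrowed. That smoothing adds a term linear in the logits is well known; see, for example, \citet{maxsup}. Dropping the divergence from our identity amounts to bounding the loss by an affine function and applying the AM--GM inequality, as \citet{fang} and \citet{zhu} do. The saving comes from fixing the slope of that function at the outset, which removes the need to balance the norms at a critical point or to solve a remaining scalar problem. The slope acts as a dual certificate, in the spirit of \citet{thrampoulidis}, and it equals the residual in the optimality condition of \citet{guo}. Reading the softmax Hessian as a variance is standard. Our two test matrices are taken from eigenspaces found by \citet{guo}.

\section{Preliminaries}

\subsection{The Problem Setup}

There are $K\ge2$ classes with $n$ samples each, and $N=nK$. Sample $i$ of class $k$ has feature $h_{ki}\in\R^d$. A classifier with weights $W\in\R^{d\times K}$ and bias $b\in\R^K$ gives it the logits $z_{ki}=W^\top h_{ki}+b$. The features are the columns of $H\in\R^{d\times N}$, and their one-hot labels $e_k$ are the corresponding columns of $Y\in\R^{K\times N}$. Thus $YY^\top=nI_K$.

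Let $\one\in\R^K$ be the all-ones vector. We call $v\in\R^K$ \emph{centered} if $\one^\top v=0$, and write
\[
\Pi=I_K-\one\one^\top/K
\]
for the orthogonal projection onto the centered vectors. All norms and inner products are Euclidean (Frobenius, for matrices).

\subsection{Training Losses}

The cross-entropy of logits $z$ against a probability vector $y$ is
\begin{equation}\label{eq:loss}
\ell(z,y)=-\sum_j y_j\log\Softmax(z)_j=\log\sum_j e^{z_j}-\langle y,z\rangle .
\end{equation}
The label of class $k$, smoothed at level $s\in[0,1]$, is
\begin{equation}\label{eq:label}
y_k^s=(1-s)e_k+\frac sK\one=e_k-s\,\Pi e_k .
\end{equation}
Training uses a fixed level $\delta\in[0,1)$, with $\delta=0$ giving ordinary cross-entropy.

\section{Theoretical Analysis}

\subsection{Unconstrained Feature Model}

Given $\lambda_W,\lambda_H,\lambda_b>0$, the UFM minimizes
\begin{equation}\label{eq:ufm}
\mathcal L(W,H,b)=\frac1N\sum_{k,i}\ell(z_{ki},y_k^\delta)
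+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2+\frac{\lambda_b}2\|b\|^2
\end{equation}
over all $W$, $H$ and $b$. Conditioning is measured as in \citet{guo}. We take the Hessians $\nabla_W^2\phi$ and $\nabla_H^2\phi$ of the empirical loss
\[
\phi(W,H)=\frac1N\sum_{k,i}\ell(W^\top h_{ki},y_k^\delta)
\]
in one argument, with the other held fixed. These are singular, and $\kappa$ denotes the largest eigenvalue divided by the smallest nonzero one.

\subsection{Theoretical Results}

Set
\[
\tau=\sqrt{KN\lambda_W\lambda_H},\qquad
\gamma=\sqrt{\frac{\lambda_W}{n\lambda_H}},\qquad
\eps=\min\{\delta+\tau,\,1\}.
\]
The target entry of $y_k^\eps$, its non-target entries, and the logarithm of their ratio are
\[
p_t=1-\eps+\frac\eps K,\qquad p_n=\frac\eps K,\qquad
a=\log\frac{p_t}{p_n}=\log\Big(\frac K\eps-K+1\Big).
\]
These are the quantities $p_t$, $p_n$ and $a^\delta$ of \citet{guo}. In particular, $a>0$ if $\delta+\tau<1$, and $a=0$ otherwise.

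\begin{theorem}[Global Optimizer]\label{th:min}
Let $d\ge K$. The global minimizers of (\ref{eq:ufm}) are exactly the triples
\begin{equation}\label{eq:solution}
W=\sqrt{a/\gamma}\;P\Pi,\qquad H=\sqrt{a\gamma}\;P\Pi Y,\qquad b=0,
\end{equation}
where $P\in\R^{d\times K}$ and $P^\top P=I_K$. At each of them, $\Softmax(z_{ki})=y_k^\eps$ for all $k$ and $i$.
\end{theorem}

So weight decay has the same effect on the optimal predictions as raising the smoothing level from $\delta$ to $\eps$. The proof in Appendix \ref{app:min} exploits this by rewriting the whole objective in terms of $y_k^\eps$.

\begin{theorem}[Optimization Landscape]\label{th:cond}
Let $d\ge K$ and $\delta+\tau<1$. At every global minimizer of (\ref{eq:ufm}), the Hessians $\nabla_W^2\phi$ and $\nabla_H^2\phi$ are positive semidefinite. If $K\ge3$, then
\[
\kappa(\nabla_W^2\phi)=\kappa(\nabla_H^2\phi)=Kp_t=K-(K-1)(\delta+\tau),
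\]
which is strictly decreasing in $\delta$. If $K=2$, both condition numbers equal $1$.
\end{theorem}

The proof is in Appendix \ref{app:cond}. It shows that a centered change of the logits meets the most curvature when it moves the target logit against all the others equally, and the least when it leaves the target logit alone. A nonzero change of the second kind needs two non-target classes. This is the reason for the condition $K\ge3$, which \citet{guo} leave unstated. It cannot be dropped, because for $K=2$ we have $Kp_t=2-\eps>1$.

\section{Discussion}

Both proofs rest on the single vector $y_k^\eps$. Measuring the loss against it makes the nonconvex objective a constant plus nonnegative terms. Since it is a mixture of a point mass and the uniform distribution, its variance form on centered vectors is a multiple of the squared norm plus one square. This also explains why two Hessians of different sizes share a condition number: the classifier and the features can each produce both extreme changes of the logits.

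The argument uses class balance and the form (\ref{eq:loss}) of the loss, so it does not replace the results of \citet{hong} on imbalanced data or those of \citet{zhou} on other losses. Like the original, Theorem \ref{th:cond} is a local statement about one block of variables at a time.

\appendix

\section{Basics}

We use two textbook facts about the loss. Let $p=\Softmax(z)$.

First, if $y$ is a probability vector with positive entries, then $\ell(z,y)$ is the entropy $-\sum_jy_j\log y_j$ plus
\[
\KL(y\,\|\,p)=\sum_jy_j\log\frac{y_j}{p_j}\ \ge\ \sum_j(y_j-p_j)=0,
\]
with equality exactly when $p=y$. This is Gibbs' inequality.

Second, for any target $y$, differentiating (\ref{eq:loss}) twice gives
\begin{equation}\label{eq:second}
\frac{d^2}{dt^2}\Big|_{t=0}\ell(z+tv,y)=\sum_jp_jv_j^2-\Big(\sum_jp_jv_j\Big)^2 .
\end{equation}
This is the variance of the entries of $v$ under $p$, so it is unchanged when $v$ is replaced by $\Pi v$.

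\section{Proof of Theorem \ref{th:min}}\label{app:min}

\begin{proof}
\textbf{Completing the square.}
Let $\theta=(\eps-\delta)/\tau\in(0,1]$, and note that $\tau=N\lambda_H\gamma$ and $\lambda_W=n\lambda_H\gamma^2$. By (\ref{eq:loss}) and (\ref{eq:label}),
\[
\ell(z,y_k^\delta)=\ell(z,y_k^\eps)-\theta\tau\langle\Pi e_k,z\rangle .
\]
Average this over the samples. The bias drops out of the linear term because $\sum_k\Pi e_k=0$, leaving
\[
\frac1N\sum_{k,i}\ell(z_{ki},y_k^\delta)
=\frac1N\sum_{k,i}\ell(z_{ki},y_k^\eps)-\lambda_H\langle\theta\gamma W\Pi Y,H\rangle .
\]
Now add the penalties and complete the square in $H$, using $\lambda_H\|\gamma W\Pi Y\|^2=\lambda_W\|W\Pi\|^2$. With $S$ the common entropy of the vectors $y_k^\eps$, we obtain, for all $(W,H,b)$,
\begin{equation}\label{eq:identity}
\begin{aligned}
\mathcal L(W,H,b)=S&+\frac1N\sum_{k,i}\KL\big(y_k^\eps\,\|\,\Softmax(z_{ki})\big)
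+\frac{\lambda_H}2\|H-\theta\gamma W\Pi Y\|^2\\
&+\frac{\lambda_W}2\big(\|W\|^2-\theta^2\|W\Pi\|^2\big)+\frac{\lambda_b}2\|b\|^2 .
\end{aligned}
\end{equation}
Since $\theta\le1$ and $\Pi$ is an orthogonal projection, all four terms after $S$ are nonnegative.

\textbf{The case of equality.}
We claim that the four terms vanish together if and only if
\begin{equation}\label{eq:gram}
\gamma W^\top W=a\Pi,\qquad H=\gamma WY,\qquad b=0 .
\end{equation}

If $\theta<1$, then $\eps=1$ and $a=0$, so (\ref{eq:gram}) says that $W$, $H$ and $b$ are zero. This is the only point where the last three terms vanish. The first vanishes there too, since $y_k^1$ is uniform.

If $\theta=1$, the last three terms vanish exactly when $W=W\Pi$, $H=\gamma WY$ and $b=0$. The logits $z_{ki}=\gamma W^\top We_k$ are then centered. Softmax determines its argument up to a multiple of $\one$, so the only centered vector with softmax $y_k^\eps$ is $a\Pi e_k$. Hence the first term also vanishes exactly when $\gamma W^\top W=a\Pi$. This equation itself forces $W\one=0$, that is, $W=W\Pi$, and the claim follows.

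Finally, since $d\ge K$, there is a $P_0\in\R^{d\times K}$ with $P_0^\top P_0=I_K$. The first equation of (\ref{eq:gram}) says that $W$ has the same Gram matrix as $\sqrt{a/\gamma}\,P_0\Pi$, or equivalently that the two differ by an orthogonal map of $\R^d$. So the solutions of (\ref{eq:gram}) are the triples (\ref{eq:solution}). These attain the lower bound $S$, and no other triple does.
\end{proof}

\section{Proof of Theorem \ref{th:cond}}\label{app:cond}

\begin{proof}
Fix a global minimizer. It satisfies (\ref{eq:gram}) with $a>0$, and predicts $y_k^\eps$ on class $k$.

\textbf{Curvature in the logits.}
For $p=y_k^\eps$ and centered $v$, the variance (\ref{eq:second}) is
\begin{equation}\label{eq:variance}
q_k(v)=\frac\eps K\|v\|^2+(1-\eps)v_k^2-\big((1-\eps)v_k\big)^2
=p_n\|v\|^2+\eps(1-\eps)v_k^2 .
\end{equation}
By Cauchy--Schwarz, $v_k^2=\langle\Pi e_k,v\rangle^2\le(1-1/K)\|v\|^2$, with equality for multiples of $\Pi e_k$. Also $p_n+\eps(1-\eps)(1-1/K)=Kp_tp_n$. So for any $V\in\R^{K\times N}$ with centered columns $v_{ki}$, the form $Q(V)=\sum_{k,i}q_k(v_{ki})$ satisfies
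\begin{equation}\label{eq:bounds}
p_n\|V\|^2\le Q(V)\le Kp_tp_n\|V\|^2 .
\end{equation}
The upper bound is attained at $V_+=\Pi Y$. For $K\ge3$, let $C$ be the $K\times K$ cyclic shift matrix. Then $C-C^\top$ is nonzero, and its diagonal entries, row sums and column sums are zero. Hence the lower bound is attained at $V_-=(C-C^\top)Y$.

\textbf{Curvature in $H$ and $W$.}
The logits are linear in each of $H$ and $W$ separately. Therefore either Hessian, as a quadratic form in a direction $\Delta$, equals $Q(T\Delta)/N$, where $T\Delta$ is the centered change of the logits:
\[
T_H\Delta=\Pi W^\top\Delta=W^\top\Delta,\qquad T_W\Delta=\Pi\Delta^\top H .
\]
By (\ref{eq:bounds}), that Hessian is positive semidefinite with kernel $\ker T$. The adjoint maps are $T_H^*V=WV$ and $T_W^*V=HV^\top\Pi$, so (\ref{eq:gram}) gives
\[
T_HT_H^*V=\frac a\gamma\,\Pi V,\qquad
T_WT_W^*V=\Pi VH^\top H=na\gamma\,\Pi VR,
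\]
where $R=Y^\top\Pi Y/n$ is an orthogonal projection and $YR=\Pi Y$.

In both cases, then, $TT^*$ is a constant $c>0$ times an orthogonal projection. Thus $T/\sqrt c$ maps $(\ker T)^\perp$ isometrically onto the range $\mathcal V$ of that projection. It follows that the extreme nonzero eigenvalues of the Hessian are $c/N$ times the extremes of $Q(V)/\|V\|^2$ over nonzero $V\in\mathcal V$.

Both projections fix every matrix $XY$ with $X=\Pi X\Pi$. For $K\ge3$ this includes $V_+$ and $V_-$, so the extremes are $Kp_tp_n$ and $p_n$, and $\kappa=Kp_t$. For $K=2$, every centered vector is a multiple of $\Pi e_k$, so the upper bound in (\ref{eq:bounds}) is always an equality, and $\kappa=1$.
\end{proof}

\begin{remark}
The theorem does not need the rest of the spectrum, but (\ref{eq:variance}) recovers it as well. Let $K\ge3$, and measure eigenvalues in units of $cp_n/N$.

For $H$, each sample contributes $Kp_t$ once and $1$ with multiplicity $K-2$.

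For $W$, the space $\mathcal V=\{XY:X=\Pi X\Pi\}$ has dimension $(K-1)^2$. On it, $\|XY\|^2=n\|X\|^2$ and
\[
\frac{Q(XY)}{np_n}=\|X\|^2+K(1-\eps)\sum_k\langle X,\Pi e_ke_k^\top\Pi\rangle^2 .
\]
The $K$ matrices $\Pi e_ke_k^\top\Pi$ have Gram matrix $(1-2/K)I_K+\one\one^\top/K^2$, whose eigenvalues are $1-1/K$ (once) and $1-2/K$. The nonzero eigenvalues of $\nabla_W^2\phi$ are therefore $Kp_t$, $1+(K-2)(1-\eps)$ and $1$, with multiplicities $1$, $K-1$ and $K^2-3K+1$. Up to a common factor, this is the list found by \citet{guo}.
\end{remark}

\end{document}
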